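# Lower tails for volumes of random polytopes and for smallest singular values of injective ±1 matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\Gamma$ be an $N\times n$ random $\pm1$ matrix, where $N\ge(1+\delta)n$ for a fixed $\delta>0$, and let $K_N$ be the absolute convex hull of its rows. We estimate from both sides the probability that $\Gamma$ is injective but nearly degenerate. For $N\le 2^n$, the logarithm of the probability that $0<|K_N|^{1/n}\le\varepsilon\sqrt{\ln(2N/n)/n}$ has order $-nN\ln(1/\varepsilon)/\ln n$, for all small $\varepsilon$ down to a constant multiple of the least possible value. The logarithm of the probability that the smallest singular value lies in $(0,t]$ has order $-N\ln(1/t)/\ln\ln(1/t)$, for all small $t\ge(C/\sqrt n)^n$. In both cases we find the leading constant as $N/n\to\infty$ and $\varepsilon,t\to0$. The volume argument also applies to other random matrices with independent rows.

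## 1 Introduction

This paper concerns the probabilities in two theorems of Litvak, Pajor, Rudelson and Tomczak-Jaegermann [LPRT]. Let $\Gamma$ be an $N\times n$ random matrix with $N\ge(1+\delta)n$. Denote its smallest singular value by $s_n(\Gamma)$ and the absolute convex hull of its rows by $K_N$, and put $R=\ln(2N/n)$. For a class containing the $\pm1$ and the Gaussian matrices, Theorems 3.1 and 4.8 of [LPRT] give

$$\mathbb P\big(s_n(\Gamma)\le c\sqrt N\big)\le e^{-cN},\qquad \mathbb P\big(|K_N|^{1/n}\le c\sqrt{\beta R/n}\big)\le\exp(-cn^\beta N^{1-\beta}), \tag{1}$$

the latter for $N\le2^n$ and $0<\beta<1/2$. The scales $\sqrt N$ and $\sqrt{R/n}$ are optimal. We ask how far the probabilities can be improved.

We first recall what is known. The volume estimate in (1), which improves on [GH], is derived from the inclusion of a fixed large body in $K_N$. This inclusion was extended to heavy tails in [GLT], [Me] and [GKKMR], with the same form of probability. For the inclusion that form is optimal (see the remark after Theorem 4.2 in [LPRT]). For rows with bounded densities, Paouris and Pivovarov [PP] proved small ball estimates for the volume. Their exponent is again of order $n^\beta N^{1-\beta}$, or of order $n(N-n+1)$ if the factor $\sqrt R$ is given up.

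For the singular value, Rudelson and Vershynin [RV] proved that $s_n(\Gamma)\le\varepsilon(\sqrt N-\sqrt{n-1})$ with probability at most $(C\varepsilon)^{N-n+1}+e^{-cN}$, for i.i.d. subgaussian entries. See [T] and [HC] for refinements in the square case.

Two given columns of a $\pm1$ matrix coincide with probability $2^{-N}$, so neither bound in (1) can go below $2^{-N}$. Estimates which include this event cannot tell how rare it is for an *injective* matrix to be very close to degenerate. We answer that question. Put

$$\kappa=\frac{n\ln4}{\ln(nR)}.$$

We show in Theorem 4.1 that, for $(1+\delta)n\le N\le2^n$ and $C/\sqrt{nR}\le\varepsilon\le1$,

$$(c\varepsilon)^{\kappa N}\le\mathbb P\big(0<|K_N|^{1/n}\le\varepsilon\sqrt{R/n}\big)\le(C_\delta\,\varepsilon)^{\kappa(N-\sqrt{nN})}. \tag{2}$$

For $\varepsilon<2/\sqrt{nR}$ the event is empty. Thus, outside an event of probability $\exp(-nN/\ln n)$, a random $\pm1$ polytope is either flat or has volume radius of the largest possible order. The order $nN/\ln n$ cannot be increased.

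The same method replaces $n^\beta N^{1-\beta}$ by $N$ for the whole class of [LPRT], and by $nN$ for rows with bounded densities (Theorem 4.2 and Remark 2 after it). These orders are optimal too.

For the smallest singular value of a $\pm1$ matrix we show in Corollary 3.2 that

$$\ln\mathbb P\big(0<s_n(\Gamma)\le t\big)=-(\ln4+o(1))\,N\,\frac{\ln(1/t)}{\ln\ln(1/t)} \tag{3}$$

as $N/n\to\infty$ and $t\to0$, uniformly in $t\ge(C/\sqrt n)^n$. The proof rests on a deterministic result (Theorem 3.3) on the width of a slab which contains a given proportion of the vertices of the cube and a basis of vertices.

When $N/n$ stays bounded, our upper and lower exponents differ by a factor depending on $\delta$. We prove nothing about square matrices.

The paper is arranged as follows. Section 2 collects notation and tools. Section 3 treats thin slabs and singular values. Section 4, which does not depend on Section 3, treats volumes.

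## 2 Notation and some basic facts

We write $|\cdot|$ for the Euclidean norm, for cardinality and for volume. The coordinate projection onto $\mathbb R^I$ is $P_I$. The letters $c,C,C_1,\dots$ stand for positive absolute constants, and $C_\delta$ for a constant depending only on $\delta$. Their values may change between occurrences.

Throughout, $\xi$ is uniform on $\{-1,1\}^n$ and $g$ is a standard Gaussian variable. The matrix $\Gamma$ has $n\ge2$ columns and rows $y_1,\dots,y_N$. It is a *random $\pm1$ matrix* if its rows are independent copies of $\xi$.

An $i$-dimensional subspace contains at most $2^i$ sign vectors. Hence a random $\pm1$ matrix with more rows than columns is injective with probability at least $1/2$. This remains true if some of its columns are prescribed and linearly independent.

Write $A^{(m)}$ for the sumset $A+\dots+A$ with $m$ summands. The first fact is due to Landau, Logan and Shepp [LLS]; see also [BIKM, Theorem 1.4].

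**Fact 2.1** *If $A$ is a subset of $\{0,1\}^n$ or of $\{-1,1\}^n$ and $|A|\ge2^{n-k}$, then $|A^{(m)}|\ge(m+1)^{n-k}$ for every $m\ge1$.*

The next one is due to Alon and Vu [AV].

**Fact 2.2** *For every $k\ge2$ there is an invertible $k\times k$ matrix with entries $\pm1$ whose inverse has an entry of modulus at least $C^{-k}k^{k/2}$.*

The two assertions below follow from Erdős' lemma [E] and from [LPRT, Proposition 3.2], respectively.

**Fact 2.3** *Let $x\in\mathbb R^n$, $s>0$ and $I=\{i:|x_i|>s\}$. If $\mathbb P(|\langle\xi,x\rangle|\le s)\ge2^{-k}$, then $|I|\le4^k$ and $|x-P_Ix|\le C2^ks$.*

Finally we need a form of Ginibre's inequality [Gi]. Let $\mathcal C$ be the cone of finite sums

$$at^2+\sum_lc_l(1-\cos b_lt),\qquad a,c_l\ge0,\quad b_l\in\mathbb R. \tag{4}$$

For $h\in\mathcal C$ with $a>0$, let $\mathbb E_h$ be the expectation for the density on $\mathbb R$ proportional to $e^{-h}$.

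**Fact 2.4** *For such $h$ and all $f,f_1\in\mathcal C$ one has $\mathbb E_{h+f_1}f\le\mathbb E_hf$.*

**Proof:** Differentiating $\mathbb E_{h+sf_1}f$ in $s$, we see that it suffices to show that $f$ and $f_1$ have nonnegative covariance under every $\mathbb E_h$. This covariance is a positive multiple of

$$\iint\big(f(u+v)-f(u-v)\big)\big(f_1(u+v)-f_1(u-v)\big)e^{-h(u+v)-h(u-v)}\,du\,dv.$$

For the function (4), the difference of the values at $u+v$ and $u-v$ is $4auv+2\sum c_l\sin b_lu\sin b_lv$. If $h$ is given by (4), the exponential factor is a positive multiple of

$$e^{-2au^2}e^{-2av^2}\exp\Big(2\sum c_l\cos b_lu\cos b_lv\Big).$$

Expanding the last exponential writes the integrand as a series of terms $\varphi(u)\varphi(v)$ with nonnegative coefficients. Each term integrates to a square. $\square$

## 3 Smallest singular values of injective ±1 matrices

The main result of this section is the following pair of estimates.

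**Theorem 3.1** *There is an absolute constant $C\ge1$ with the following property. Let $0<\delta\le1$, $N\ge(1+\delta)n$ and $2\le k\le n$, and let $\Gamma$ be an $N\times n$ random $\pm1$ matrix. Then*

$$\mathbb P\big(0<s_n(\Gamma)\le C^kk^{-k/2}\big)\ge2^{-kN-1} \tag{5}$$

*and*

$$\mathbb P\big(0<s_n(\Gamma)\le\sqrt\delta\,e^{-Ck\sqrt{\ln k}}\,k^{-k/2}\big)\le12^N\,2^{-k(N-n)}. \tag{6}$$

Given a small $t\ge(C/\sqrt n)^n$, use (5) with the least $k$ whose threshold is at most $t$, and (6) with the greatest $k$ whose threshold is at least $t$. Both values equal $(2+o(1))\ln(1/t)/\ln\ln(1/t)$. This gives the next statement, and hence (3).

**Corollary 3.2** *Let $\Gamma$ be as in Theorem 3.1. As $t\to0$ with $t\ge(C/\sqrt n)^n$,*

$$(\ln4-o(1))(N-n)\le-\frac{\ln\ln(1/t)}{\ln(1/t)}\,\ln\mathbb P\big(0<s_n(\Gamma)\le t\big)\le(\ln4+o(1))N,$$

*where the $o(1)$ terms depend only on $t$ and $\delta$.*

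Estimate (6) will be deduced from a theorem about the discrete cube.

**Theorem 3.3** *Let $x\in S^{n-1}$, $\varepsilon>0$, and let $k\ge2$ be an integer. Assume that $\mathbb P(|\langle\xi,x\rangle|\le\varepsilon/\sqrt n)\ge2^{-k}$, and that the vectors $y\in\{-1,1\}^n$ with $|\langle y,x\rangle|\le\varepsilon$ span $\mathbb R^n$. Then*

$$\varepsilon>\eta_k:=k^{-k/2}\exp\big(-C_1k\sqrt{\ln k}\big).$$

**Remark 1.** The factor $k^{-k/2}$ is optimal for $k\le n$, as the vector in the proof of (5) shows. The factor $1/\sqrt n$ cannot be omitted. Indeed, for $x$ proportional to $(1,1,\frac2{n-2},\dots,\frac2{n-2})$, the sign vectors with $|\langle y,x\rangle|\le C/\sqrt n$ span $\mathbb R^n$ and form a fixed proportion of the cube.

**Remark 2.** In particular, if $2^{n-k}$ vertices lie within distance $\eta_k/\sqrt n$ of a hyperplane through the origin, then they all lie in one hyperplane. Goldberg [Go] proved such a statement with a distance inverse quasi-polynomial in $n2^k$. In [DDFS, Lemma 22] the distance is $2^{-O(k^2)}$, independently of $n$, but a small proportion of the vertices may be lost.

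In the next four lemmas $k$ exceeds a large absolute constant, $n\le4^k$, $x\in S^{n-1}$ and $\sigma>0$. We assume that

$$A=\{y\in\{-1,1\}^n:|\langle y,x\rangle|\le\sigma\}\ \text{ spans }\mathbb R^n\quad\text{and}\quad|A|\ge2^{n-k}. \tag{7}$$

Set

$$\ell=\sqrt{\ln k},\qquad\rho=8^k\sigma,\qquad\theta_i(t)=\operatorname{dist}(tx_i,2\pi\mathbb Z),$$

and let $\gamma$ be the law of $g/\rho$.

The plan is to approximate every point of $[0,1]$, within $\rho$, by an integer combination of the $x_i$, and then to count these combinations. On a set $H$ of $k^{1+o(1)}$ coordinates the coefficients will be at most $k^{1/2+o(1)}$. The remaining coordinates will contribute only a factor $e^{Ck\ell}$ to the count.

**Lemma 3.4** *There is a set $G\subset[-k/\rho,k/\rho]$ with $\gamma(G)\ge e^{-8k\ell}$ such that, for $t\in G$,*

$$\sum_{i:\ \theta_i(t)\ge8^{-k}}\theta_i(t)^{1/\ell}\le160k\ell. \tag{8}$$

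**Proof:** We begin with a Fourier estimate in the manner of Halász [Ha]. Let $q(t)=\sum_i(1-\cos tx_i)$. Since $|\cos u|\le\exp(-(1-\cos2u)/4)$, every $s\ge\sigma$ satisfies

$$\mathbb Ee^{-q(g/s)/4}\ge\mathbb E\prod_i\cos\frac{gx_i}{2s}=\mathbb E\exp\Big(-\frac{\langle\xi,x\rangle^2}{8s^2}\Big)\ge2^{-k}e^{-1/8}\ge e^{-k}. \tag{9}$$

The function $F(\mu)=-\ln\mathbb Ee^{-\mu q(g/\sigma)}$ is increasing and concave, with $F(0)=0$ and $F(1/4)\le k$. For $0\le j\le3k$ define

$$\mu_j=\tfrac14\,2^{-j/\ell},\qquad Q_j(t)=\sum_{l=0}^j\mu_l\,q(2^lt),\qquad Z_j=\int e^{-Q_j}\,d\gamma,$$

and put $h_j(t)=\rho^2t^2/2+Q_j(t)$. By (9), $Z_0\ge e^{-k}$.

Since $\rho\ge2^j\sigma$, the function $h_j(t)$ is the sum of $\sigma^2(2^jt)^2/2+\mu_jq(2^jt)$ and an element of $\mathcal C$. Fact 2.4 therefore gives $\mathbb E_{h_j}q(2^jt)\le F'(\mu_j)$. Using Jensen's inequality, the bound $q(2t)\le4q(t)$ and the concavity of $F$, we get

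$$\ln\frac{Z_j}{Z_{j+1}}\le\mu_{j+1}\mathbb E_{h_j}q(2^{j+1}t)\le4\mu_{j+1}F'(\mu_j)\le\frac4{2^{1/\ell}-1}\big(F(\mu_j)-F(\mu_{j+1})\big).$$

The last coefficient is at most $6\ell$. Summing over $j$ gives $Z_{3k}\ge e^{-7k\ell}$. Hence the set $G=\{t:Q_{3k}(t)\le8k\ell,\ |t|\le k/\rho\}$ satisfies

$$\gamma(G)\ge e^{-7k\ell}-e^{-8k\ell}-e^{-k^2/2}\ge e^{-8k\ell}.$$

If $8^{-k}\le\theta\le\pi$, there is $0\le j\le3k$ with $1\le2^j\theta\le\pi$. For this $j$,

$$\mu_j(1-\cos2^j\theta)\ge\tfrac14(\theta/\pi)^{1/\ell}(1-\cos1)\ge\theta^{1/\ell}/20.$$

So the left side of (8) is at most $20Q_{3k}(t)$. $\square$

The next proof uses dissociated sets, as in [TV], together with the sampling argument of Karger, Klein and Tarjan [KKT].

**Lemma 3.5** *There are disjoint sets $H,V\subset\{1,\dots,n\}$ with $|H|\le ke^{13\ell}$ and $|V|\le k$, and a set $G'\subset G$ with $\gamma(G')\ge e^{-Ck\ell}$, such that:*

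*(i) for every $i\notin H$ there are $c_{ij}\in\{-1,0,1\}$ with $|x_i-\sum_{j\in V}c_{ij}x_j|\le\sigma$;*

*(ii) $\sum_{i\notin H}\theta_i(t)\le k^{-4}$ for every $t\in G'$.*

**Proof:** Call $V$ *dissociated* if $|\sum_{j\in V}c_jx_j|>\sigma$ for every nonzero $c\in\{-1,0,1\}^V$. Two elements of $A$ which agree outside such a set are equal. So (7) forces $|V|\le k$.

Let $\beta=e^{-12\ell}$, and mark the indices independently with probability $\beta$. Start with $H=V=\emptyset$ and go through $i=1,\dots,n$. If $V\cup\{i\}$ is not dissociated, do nothing. Otherwise inspect $i$, and put it in $V$ if it is marked and in $H$ if it is not. The resulting sets always satisfy (i).

The successive inspections are independent trials with at most $k$ successes. Thus, with $h_0=\lceil700k\ell/\beta\rceil\le ke^{13\ell}$,

$$\mathbb P(|H|\ge h_0)\le\mathbb P\big(\mathrm{Bin}(h_0,\beta)\le k\big)\le e^{k-\beta h_0/2}\le\tfrac12e^{-320k\ell}.$$

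For $t\in G$ let $B(t)=\{i:\theta_i(t)>k^{-12}\}$. Since $k^{-12/\ell}=\beta$, estimate (8) gives $|B(t)|\le160k\ell/\beta$. So, with probability at least $e^{-320k\ell}$, no index in $B(t)$ is marked. By Fubini's theorem there is a marking for which $|H|<h_0$ and the set

$$G'=\{t\in G:V\cap B(t)=\emptyset\}$$

has measure $\gamma(G')\ge\frac12e^{-328k\ell}$.

Let $t\in G'$ and $i\notin H$. By (i), $\theta_i(t)\le k^{-11}+|t|\sigma\le2k^{-11}$. Applying (8) once more,

$$\sum_{i\notin H}\theta_i(t)\le n8^{-k}+(2k^{-11})^{1/2}\cdot160k\ell\le k^{-4}.\qquad\square$$

Fix $H$ and $V$ as in Lemma 3.5. Put $m_0=\lfloor\sqrt k\,e^{7\ell}\rfloor$ and

$$W_1=\{w\in\mathbb Z^n:P_Hw=0,\ \|w\|_\infty\le k^4\},\qquad W_2=\{w\in\mathbb Z^n:P_Hw=w,\ \|w\|_\infty\le m_0\}.$$

For $i=1,2$, let $M_i$ be the largest number of values $\langle w,x\rangle$, $w\in W_i$, which are pairwise more than $\rho$ apart.

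**Lemma 3.6** *One has $M_1\le e^{Ck\ell}$ and $M_2\le k^{k/2}e^{Ck\ell}$.*

**Proof:** Let $s_1,\dots,s_{M_1}$ be separated values coming from $W_1$. For $t\in G'$, Lemma 3.5(ii) places each $ts_a$ within distance $1$ of $2\pi\mathbb Z$, so $\cos ts_a\ge1/2$. Therefore

$$\frac{M_1^2}4\gamma(G')\le\int\Big|\sum_ae^{its_a}\Big|^2d\gamma(t)=\sum_{a,b}e^{-(s_a-s_b)^2/2\rho^2}\le3M_1.$$

This proves the first bound.

For the second, fix the coordinates outside $H$ so that at least $2^{|H|-k}$ elements of $A$ remain. Passing to $0/1$ coordinates gives a set $A_0\subset\{0,1\}^H$, with $|A_0|\ge2^{|H|-k}$, on which $\langle\cdot,x\rangle$ varies by at most $\sigma$.

Let $m=\lceil m_0e^{13\ell}\rceil$. Since $m\sigma\le\rho$, the translates $w+A_0^{(m)}$ corresponding to separated values are disjoint. They lie in $\{-m_0,\dots,m+m_0\}^H$. By Fact 2.1,

$$M_2\le\frac{(m+1+2m_0)^{|H|}}{(m+1)^{|H|-k}}\le(m+1)^ke^{2k}\le k^{k/2}e^{Ck\ell}.\qquad\square$$

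The spanning assumption enters only in the last lemma, whose proof is a rounding argument of Beck–Fiala type [BeF].

**Lemma 3.7** *For every $s\in[0,1]$ there is $w\in W_1+W_2$ with $|\langle w,x\rangle-s|\le\rho$.*

**Proof:** Let $D=H\cup V$ and $r=2ke^{13\ell}$, so that $|D|\le r$. The vectors $e_i-\sum_{j\in V}c_{ij}e_j$, $i\notin D$, are linearly independent. Complete them to a basis $z_1,\dots,z_n$ by $|D|$ elements of $A$. Each $z_j$ has entries in $\{-1,0,1\}$ and satisfies $|\langle z_j,x\rangle|\le\sigma$. Each coordinate outside $D$ is nonzero in at most $r+1$ of these vectors.

Write $sx=\sum u_jz_j$, and take a vertex $u'$ of the nonempty polytope

$$\Big\{u':\ \lfloor u_j\rfloor\le u_j'\le\lceil u_j\rceil\text{ for all }j,\quad P_D\sum u_j'z_j=sP_Dx\Big\}.$$

At most $r$ of its coordinates are not integers. Round them independently to neighbouring integers, preserving their means. By Hoeffding's inequality, a given coordinate of $\sum u'_jz_j$ changes by more than $\sqrt{r\ln2r}$ with probability at most $2(2r)^{-2}$. So there are integers $b_j\in\{\lfloor u_j\rfloor,\lceil u_j\rceil\}$ for which $w=\sum b_jz_j$ satisfies

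$$|w_i|\le1+\sqrt{r\ln2r}\le m_0\le k^4\qquad(i\in D).$$

For $i\notin D$ we have $|w_i|\le r+2\le k^4$. Thus $w\in W_1+W_2$. Finally,

$$|\langle w,x\rangle-s|=\Big|\sum(b_j-u_j)\langle z_j,x\rangle\Big|\le n\sigma\le\rho.\qquad\square$$

**Proof of Theorem 3.3:** The hypothesis weakens as $k$ grows. After adjusting $C_1$, we may therefore assume that $k$ is large.

Let $I=\{i:|x_i|>\varepsilon/\sqrt n\}$. By Fact 2.3, $|I|\le4^k$ and $\|x-P_Ix\|_1\le C2^k\varepsilon$. If $C2^k\varepsilon\ge1/2$, we are done. Otherwise $|P_Ix|\ge1/2$. The unit vector $P_Ix/|P_Ix|$ then satisfies (7) in $\mathbb R^I$, with $\sigma=2(1+C2^k)\varepsilon$.

Apply the lemmas to this vector. A maximal separated set of values is a $\rho$-net for all the values. So, by Lemma 3.7, $[0,1]$ is covered by $M_1M_2$ intervals of length $6\rho$. Lemma 3.6 gives

$$1\le6\cdot8^k\sigma\,k^{k/2}e^{2Ck\ell},$$

which is the required bound on $\varepsilon$. $\square$

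**Proof of Theorem 3.1:**

*The lower bound.* Let $B$ be the matrix of Fact 2.2. Choose $l$ so that $z=B^{-1}e_l$ has $|z|\ge C^{-k}k^{k/2}$. Prescribe the first $k$ columns of $\Gamma$: their top $k$ rows form $B$, and all their other rows repeat one row of $B$ different from the $l$-th. This has probability $2^{-kN}$ and gives $\Gamma(z,0)=e_l$. Conditionally, $\Gamma$ is injective with probability at least $1/2$. This proves (5).

*The upper bound.* Let $d=N-n$ and $\eta=\eta_k$. It suffices to treat the event $0<s_n(\Gamma)\le\eta\sqrt{\delta/k}$. On this event choose $x\in S^{n-1}$ with $|\Gamma x|=s_n(\Gamma)$. The set

$$J=\{j:|\langle y_j,x\rangle|>\eta/\sqrt n\}$$

has at most $\delta n/k\le d/k$ elements. Put $a_j=\eta$ for $j\in J$ and $a_j=\eta/\sqrt n$ otherwise.

The polytope $\{v:|\langle y_j,v\rangle|\le a_j\text{ for all }j\}$ contains $x$, and it is bounded because $\Gamma$ is injective. It therefore has a vertex $v$ with $|v|\ge1$. This vertex solves a system

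$$\langle y_j,v\rangle=\pm a_j,\qquad j\in S,$$

where $|S|=n$ and the rows indexed by $S$ are linearly independent.

There are at most $2^N3^N$ choices of $J$, $S$ and the signs. Fix one, and condition on the rows indexed by $S$. We need only consider the case where these rows are linearly independent and the solution has $|v|\ge1$. Theorem 3.3, applied to $v/|v|$ with $\varepsilon=\eta$, then shows that

$$\mathbb P\big(|\langle\xi,v\rangle|\le\eta/\sqrt n\big)<2^{-k}.$$

All rows outside $S\cup J$ must lie in this slab, and there are at least $d-d/k$ of them. The total probability is at most $6^N2^{-(k-1)d}\le12^N2^{-kd}$. $\square$

## 4 Volumes of Random Polytopes

In this section $N\le2^n$. Recall that $R=\ln(2N/n)$ and $\kappa=n\ln4/\ln(nR)$. Since $\ln2\le R\le n$, we have $\kappa\ge1$, and $\kappa$ is of order $n/\ln n$.

**Theorem 4.1** *Let $\delta>0$ and $(1+\delta)n\le N\le2^n$, and let $\Gamma$ be an $N\times n$ random $\pm1$ matrix. For every $\varepsilon>0$,*

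$$\mathbb P\big(0<|K_N|^{1/n}\le\varepsilon\sqrt{R/n}\big)\le(C_\delta\,\varepsilon)^{\kappa(N-\sqrt{nN})}.$$

*If $C/\sqrt{nR}\le\varepsilon\le1$, the same probability is at least $(c\varepsilon)^{\kappa N}$.*

**Remark 1.** If $|K_N|>0$, then $|K_N|\ge2^n/n!$. So the event is empty for $\varepsilon<2/\sqrt{nR}$, and the lower bound covers the whole range of $\varepsilon$ up to a constant factor.

**Theorem 4.2** *(i) Let $m\ge1$ be an integer. Suppose that the entries $\xi_{ij}$ of $\Gamma$ are independent and symmetric, with $\mathbb P(|\xi_{ij}|\ge1)\ge1/m$. There is $C(m)$ such that, for $C(m)n\le N\le2^n$,*

$$\mathbb P\big(|K_N|^{1/n}\le(c/m)\sqrt{R/n}\big)\le e^{-N/(16m)}.$$

*(ii) Suppose that the rows of $\Gamma$ are independent and have densities bounded by $1$. For $(1+\delta)n\le N\le2^n$ and $\varepsilon>0$,*

$$\mathbb P\big(|K_N|^{1/n}\le\varepsilon\sqrt{R/n}\big)\le(C_\delta\,\varepsilon)^{n(N-\sqrt{nN})}.$$

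**Remark 2.** If $\Gamma$ is in the class $\mathrm M(N,n,\mu,a_1,a_2)$ of [LPRT], then by their Lemma 3.6 part (i) applies to $2\Gamma$, with $m$ depending only on $\mu$. For $N\le C(m)n$ the exponent in (1) is already of order $N$. Hence the volume bound in (1), with a suitable constant, fails with probability at most $e^{-cN}$ in the whole range. For $\pm1$ matrices this order is optimal.

**Remark 3.** For a Gaussian matrix and $\varepsilon\le1$, all entries are at most $c\varepsilon$ in modulus with probability at least $(c'\varepsilon)^{nN}$. By (10) below, the exponent in (ii) therefore has the optimal order, and the optimal leading constant as $N/n\to\infty$.

### 4.1 Additional definitions and facts

Let $K^0$ denote the polar of $K$. Given a symmetric convex body $L$, a vector $X$ uniform on $L$, and $p\ge2$, put

$$T_p(L)=\{y\in\mathbb R^n:\mathbb E|\langle X,y\rangle|^p\le1\}.$$

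This is the polar of the $L_p$-centroid body of $L$. Centroid bodies were applied to random polytopes in [DGT]. We use four known volume estimates.

If $N\ge m$ and $z_1,\dots,z_N\in[-1,1]^m$, then by [BF], [CP], [G],

$$|\operatorname{abs\,conv}\{z_j\}|^{1/m}\le C\sqrt{\ln(2N/m)/m}. \tag{10}$$

By [BM], every symmetric convex body $K\subset\mathbb R^n$ satisfies

$$(|K|\,|K^0|)^{1/n}\ge c/n. \tag{11}$$

By Vaaler's theorem [V], $n$-dimensional central sections of $[-1,1]^N$ have volume at least $2^n$. For injective $\Gamma$ this means that

$$|K_N^0|\ge2^n\det(\Gamma^*\Gamma)^{-1/2}. \tag{12}$$

Lutwak and Zhang [LZ] proved that $|L|\,|T_p(L)|$ is largest for the Euclidean ball. For the ball, $(\mathbb E|X_1|^p)^{1/p}\ge c\sqrt{p/n}$ when $2\le p\le3n$. In this range, therefore,

$$(|L|\,|T_p(L)|)^{1/n}\le C/\sqrt{np}. \tag{13}$$

From now on $p=3R$, which lies in $[2,3n]$.

### 4.2 A containing body determined by few rows

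We enclose $K_N$ in a body which depends on few rows and has controlled volume. The other rows are independent of this body, yet must all fall in it. This way of using a small subsample is known as sample compression [FW].

For $S\subset\{1,\dots,N\}$ put

$$L_S=\{x:|\langle x,y_j\rangle|\le1\text{ for all }j\in S\}.$$

Call $S$ *spanning* if the rows $y_j$, $j\in S$, span $\mathbb R^n$.

**Proposition 4.3** *For every $\delta>0$ there is $b=b(\delta)$ with the following property. Let $(1+\delta)n\le N\le2^n$, and let $\Gamma$ be any injective real $N\times n$ matrix. Then there is a spanning set $S$ with $|S|\le\sqrt{nN}$ such that $T_S:=b\,T_p(L_S)$ satisfies*

$$K_N\subset T_S\qquad\text{and}\qquad|T_S|^{1/n}\le C_\delta\sqrt{n/R}\;|K_N|^{1/n}.$$

**Proof:** Let $a=N/n$, and let $S_0$ index $n$ rows whose determinant has the largest modulus $\Delta$. Then $|L_{S_0}|=2^n/\Delta$. The Cauchy–Binet formula gives $\det(\Gamma^*\Gamma)\le\binom Nn\Delta^2$, so by (12),

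$$|L_{S_0}|\le(ea)^{n/2}|K_N^0|.$$

Define $u>1$ and $\lambda>0$ by

$$\ln u=\frac{1+\ln a}{2(\sqrt a-1)},\qquad e^{-\lambda}=1-\frac1u.$$

Start with $S=S_0$. As long as some $j$ satisfies $|L_{S\cup\{j\}}|\le|L_S|/u$, add it to $S$. Since $L_S\supset K_N^0$ at every stage, the number $l$ of additions satisfies $u^l\le(ea)^{n/2}$. Thus $l\le n(\sqrt a-1)$, and the final set has at most $\sqrt{nN}$ elements.

Let $X$ be uniform on the final $L_S$, and let $y_j$ be a nonzero row. By the stopping rule, $Z=\langle X,y_j\rangle$ satisfies $\mathbb P(|Z|>1)\le e^{-\lambda}$. The density of $Z$ is even and log-concave. So $t\mapsto\mathbb P(|Z|>t)$ is log-concave on $[0,\infty)$ and equals $1$ at $0$. Hence $\mathbb P(|Z|>t)\le e^{-\lambda t}$ for $t\ge1$, and

$$(\mathbb E|Z|^p)^{1/p}\le1+p/\lambda.$$

The ratio $p/\lambda$ is a continuous function of $a\in[1+\delta,\infty)$ which tends to $6$ at infinity. So $1+p/\lambda\le b(\delta)$, and all rows belong to $T_S$.

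Finally, by (13), the inclusion $L_S\supset K_N^0$, and (11),

$$|T_S|^{1/n}\le\frac{Cb}{\sqrt{np}\,|K_N^0|^{1/n}}\le C_\delta\sqrt{n/R}\;|K_N|^{1/n}.\qquad\square$$

Next we count the vertices of the cube in such a body. This step determines $\kappa$.

**Proposition 4.4** *Let $T$ be a dilate of a body $T_p(L)$. If $A=T\cap\{-1,1\}^n$ spans $\mathbb R^n$, then*

$$\mathbb P(\xi\in T)\le\big(7|T|^{1/n}\big)^\kappa.$$

**Proof:** Write $|A|=2^{n-k}$ with real $k\in[0,n]$, and choose a basis $z_1,\dots,z_n$ in $A$. The gauge $\|\cdot\|_T$ is the norm of a subspace of $L_p$. So, by Khinchine's inequality, independent signs $\varepsilon_j$ satisfy

$$\mathbb E\Big\|\sum\varepsilon_jv_j\Big\|_T\le\sqrt{np}\qquad\text{for all }v_1,\dots,v_n\in T.$$

Given a point $\sum u_jz_j$, round the $u_j$ independently to neighbouring integers $b_j$ with $\mathbb Eb_j=u_j$. Let $(b'_j)$ be an independent copy of $(b_j)$. By symmetrization,

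$$\mathbb E\Big\|\sum(b_j-u_j)z_j\Big\|_T\le\mathbb E\Big\|\sum\varepsilon_j(b_j-b_j')z_j\Big\|_T\le\sqrt{np}.$$

Thus $\mathbb Z^n+mT=\mathbb R^n$ for $m=\lceil\sqrt{np}\rceil$. It follows that $mT$ contains a measurable fundamental domain $D$ of $\mathbb Z^n$.

The translates of $D$ by the points of $A^{(m)}$ are disjoint, have volume $1$, and lie in $2mT$. Fact 2.1 gives $(2m)^n|T|\ge m^{n-k}$. Since $m\le2\sqrt{3nR}$,

$$|T|\ge2^{-n}m^{-k}\ge7^{-n}(nR)^{-k/2}.$$

Raising this to the power $\kappa/n=\ln4/\ln(nR)$ proves the claim. $\square$

### 4.3 Proofs of the volume estimates

**Proof of Theorem 4.1:**

*The upper bound.* On the event in question, Proposition 4.3 provides a spanning set $S$ with $|S|\le\sqrt{nN}$ such that $|T_S|^{1/n}\le C_\delta\varepsilon$ and all rows lie in $T_S$. We may assume that $7C_\delta\varepsilon\le1$.

Fix $S$ and condition on its rows, which determine $T_S$. We need only consider the case where these rows span $\mathbb R^n$ and lie in $T_S$, and the volume bound holds. By Proposition 4.4, each other row then lies in $T_S$ with probability at most $(7C_\delta\varepsilon)^\kappa$. Summing over $S$ gives the bound

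$$2^N(7C_\delta\varepsilon)^{\kappa(N-\sqrt{nN})}.$$

Since $\kappa(N-\sqrt{nN})\ge(1-(1+\delta)^{-1/2})N$, the factor $2^N$ can be absorbed in $C_\delta$.

*The lower bound.* Let $0\le k\le n-1$ and $m=n-k$. Consider the event that:

- the submatrix formed by the last $N-k$ rows and the first $m$ columns is injective;
- for each $1\le i\le k$, column $m+i$ is the first column with its $i$-th entry reversed.

Its probability is at least $2^{-kN-1}$.

On this event, subtract the first coordinate from each of the last $k$. The rows become $(z_j,\pm2e_j)$ for $j\le k$ and $(z_j,0)$ for $j>k$, where $z_j\in\{-1,1\}^m$. A shear fixing $\mathbb R^m$ pointwise then turns the first $k$ rows into $(0,\pm2e_j)$. Both maps preserve volume. With $K'=\operatorname{abs\,conv}\{z_j\}_{j>k}\subset\mathbb R^m$ we obtain

$$0<|K_N|=4^k\,\frac{m!}{n!}\,|K'|\le(4e/n)^k|K'|.$$

Since $\ln(2N/m)\le R(n/m)^2$ and $(n/m)^m\le e^n$, estimate (10) gives $|K'|\le C^n(R/n)^{m/2}$. Hence, for an absolute constant $C_2\ge1$,

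$$|K_N|^{1/n}\le C_2\,(nR)^{-k/(2n)}\sqrt{R/n}.$$

Take $k=\lceil2n\ln(C_2/\varepsilon)/\ln(nR)\rceil$, so that the right side is at most $\varepsilon\sqrt{R/n}$. Because $(nR)^{1/(2n)}\le2$, this choice satisfies $k\le n-1$ whenever $\varepsilon\ge2C_2/\sqrt{nR}$. Finally,

$$2^{-kN-1}\ge4^{-N}(\varepsilon/C_2)^{\kappa N}\ge\big(\varepsilon/(4C_2)\big)^{\kappa N}.\qquad\square$$

**Proof of Theorem 4.2:** In case (ii), $\Gamma$ is almost surely injective, and $\mathbb P(y_j\in T)\le|T|$ for every body $T$. The preceding union bound applies with this estimate in place of Proposition 4.4.

For (i), let $T$ be either a proper subspace or a symmetric convex body with $|T|^{1/n}\le1/m$. We claim that every row satisfies

$$\mathbb P(y_j\notin T)\ge1/(4m). \tag{14}$$

Let $U$ be uniform on $[-1,1]^n$, so that $\mathbb P(U\notin mT)\ge1/2$. Assign the coordinates independently and uniformly to $m$ classes. This writes $U$ as a sum of $m$ identically distributed vectors $U_1,\dots,U_m$. By convexity, $\mathbb P(U_1\notin T)\ge1/(2m)$.

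The coordinates of $U_1$ are independent and symmetric, and their moduli are stochastically dominated by those of $y_j$. Under these conditions the contraction principle [LT, Section 4.2] gives $\mathbb P(\|U_1\|>t)\le2\,\mathbb P(\|y_j\|>t)$ for every seminorm and every $t\ge0$. Applying it to the gauge of the body, or to the distance from the subspace, proves (14).

Now suppose that $|K_N|^{1/n}\le(c/m)\sqrt{R/n}$, with $c$ small enough. Then all rows lie in a set $T$ as above which is determined by at most $\sqrt{nN}$ of them. For injective $\Gamma$ this is Proposition 4.3 with $\delta=1$. Otherwise $T$ is the span of fewer than $n$ rows. If $C(m)\ge4$ is large enough, the probability is therefore at most

$$\sum_{s\le\sqrt{nN}}\binom Ns\Big(1-\frac1{4m}\Big)^{N/2}\le e^{-N/(16m)}.\qquad\square$$
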